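# A Short Convergence Proof for Mildly Inertial Subgradient Extragradient Methods under a Condition on the Averaging Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Qin, Shehu and Yao stated a criterion for the norm convergence of two inertial algorithms to a common solution of a pseudomonotone variational inequality and a fixed-point problem in a real Hilbert space. We give a short, self-contained proof of a corrected and stronger form of their theorems. A correction is unavoidable, because the printed criterion can fail when the averaging weights $\delta_{i,n}$ approach $0$ or $1$. Under their standing assumptions, with the Mann parameters bounded away from $0$ and $1$, we show that both algorithms converge whenever the viscosity parameters satisfy $\alpha_n=o(\delta_{i,n}(1-\delta_{i,n}))$ for every $i$. This includes constant weights and requires no hypothesis on the iterates. For arbitrary weights we obtain a necessary and sufficient condition. The proof consists of one energy inequality and one subsequence argument.

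**Keywords:** inertial subgradient extragradient method; pseudomonotone operator; asymptotically nonexpansive mapping; strong convergence

---

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $T:H\to H$, with fixed-point set $\mathrm{Fix}(T)$, is *asymptotically nonexpansive* if each power $T^n$ is $(1+\theta_n)$-Lipschitzian, where $0\le\theta_n\to0$. For $A:H\to H$, the variational inequality problem (VIP) asks for a point $z\in C$ with

$$\langle Az,x-z\rangle\ge0\quad\forall x\in C. \tag{1}$$

Its solution set is written $\mathrm{VI}(C,A)$.

The extragradient method of Korpelevich [1] projects onto $C$ twice per iteration. In 2011, Censor, Gibali and Reich [2] replaced the second projection by an explicit one:

$$\begin{cases}y_n=P_C(x_n-\ell Ax_n),\\ C_n=\{x\in H:\langle x_n-\ell Ax_n-y_n,x-y_n\rangle\le0\},\\ x_{n+1}=P_{C_n}(x_n-\ell Ay_n).\end{cases}$$

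Thong and Hieu [3] added inertia and a linesearch. In another direction, Bnouhachem, Ansari and Yao [4] approximated common fixed points of nonexpansive mappings $T_1,\dots,T_N$ by means of the products

$$S_n:=T_{N,n}\cdots T_{1,n},\qquad T_{i,n}:=(1-\delta_{i,n})I+\delta_{i,n}T_i,\qquad \delta_{i,n}\in(0,1). \tag{2}$$

In 2019, Ceng, Qin, Shehu and Yao [5] combined these schemes with a viscosity and steepest-descent step of size $\alpha_n$; see also Ceng and Yuan [6]. Their two algorithms, recalled in Section 3, seek the solution $x^*$ of a hierarchical variational inequality (HVI) over

$$\Omega:=\mathrm{VI}(C,A)\cap\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i).$$

Theorems 1 and 2 of [5] assert that, if $T^nx_n-T^{n+1}x_n\to0$, then

$$x_n\to x^*\quad\Longleftrightarrow\quad x_n-x_{n+1}\to0\ \text{ and }\ x_n-S_nx_n\to0. \tag{3}$$

**For unrestricted weights, the implication "$\Leftarrow$" is false** (Example 1), so it cannot be proved exactly as printed. The proof of [5, Lemma 10] applies the demiclosedness principle to $\beta I+(1-\beta)S_n$ as though this mapping did not depend on $n$. That step is legitimate for weights that are constant in $n$. We need only the weaker condition

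$$\lim_{n\to\infty}\frac{\alpha_n}{\delta_{i,n}(1-\delta_{i,n})}=0,\qquad i=1,\dots,N. \tag{W}$$

Under (W) and the standing assumptions of Section 3, we prove that *both sides of (3) always hold*, without assuming $T^nx_n-T^{n+1}x_n\to0$. For arbitrary weights, the same proof shows that $x_n\to x^*$ if and only if $x_n-T_ix_n\to0$ for all $i$.

Convergence proofs for related schemes commonly establish boundedness first and then invoke Maingé's subsequence lemma [7] or a variant of it. Examples are Aoyama, Kimura and Kohsaka [8], without inertia, and Tan, Zhou and Li [9], who assume that the inertial displacement is $o(\alpha_n)$. Our proof needs neither stage. We measure the displacements within one iteration by a single number $d_n$. The iteration lowers the squared distance to $x^*$ by a multiple of $d_n^2$, up to perturbations that can all be absorbed at once.

Section 2 proves two preliminary lemmas. Section 3 contains the algorithms, the convergence theorem and a comparison with [5]. Section 4 gives the counterexample and an illustration.

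## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A weak cluster point is the weak limit of a subsequence. The operator $A$ is called

(i) *pseudomonotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$;

(ii) *sequentially weakly continuous on $C$* if $y_j\in C$ and $y_j\rightharpoonup y$ imply $Ay_j\rightharpoonup Ay$.

We use two elementary facts. First, a point $y\in C$ equals $P_Cu$ if and only if $\langle u-y,x-y\rangle\le0$ for all $x\in C$. Second,

$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2. \tag{4}$$

The next lemma is classical [10,11]. We include its Hilbert space proof.

**Lemma 1.** *Let $S:H\to H$ be asymptotically nonexpansive. Then $\mathrm{Fix}(S)$ is closed and convex. If $a_j\rightharpoonup a$ and $a_j-Sa_j\to0$, then $Sa=a$.*

**Proof.** Since $S$ is continuous, $\mathrm{Fix}(S)$ is closed, and $S^ka\to a$ implies $Sa=a$. If $a$ is the midpoint of two fixed points $p,q$, then (4) gives
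$$\|S^ka-a\|^2\le\tfrac14\big((1+\theta_k)^2-1\big)\|p-q\|^2\to0.$$
Hence $\mathrm{Fix}(S)$ is convex.

For the last assertion, $a_j-S^ka_j\to0$ for each fixed $k$, because $S$ is Lipschitzian. With $Q:=\limsup_j\|a_j-a\|^2<\infty$, weak convergence gives
$$Q+\|a-S^ka\|^2=\limsup_j\|a_j-S^ka\|^2\le(1+\theta_k)^2Q.$$
Thus $S^ka\to a$. □

The first assertion below is Minty's lemma in the form of [12]. The second is the limit step used by Vuong [13] and in [5]. A single choice of test point proves both.

**Lemma 2.** *Let $A$ be continuous, pseudomonotone and sequentially weakly continuous on $C$. Then $\mathrm{VI}(C,A)$ is closed and convex. If $y_j\in C$, $y_j\rightharpoonup z$ and $\liminf_j\langle Ay_j,x-y_j\rangle\ge0$ for all $x\in C$, then $z\in\mathrm{VI}(C,A)$.*

**Proof.** If $z\in C$ does not solve (1), choose $x\in C$ with $\langle Az,x-z\rangle<0$. Any point $h$ of the open segment $(z,x)$ close enough to $z$ satisfies

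$$\langle Ah,h-z\rangle<0<\langle Az,h-x\rangle. \tag{5}$$

Together with pseudomonotonicity, this shows that $\mathrm{VI}(C,A)=\bigcap_{h\in C}\{z\in C:\langle Ah,h-z\rangle\ge0\}$, which is closed and convex.

The weak limit $z$ of $\{y_j\}$ lies in $C$. Suppose that it does not solve (1), and take $x,h$ as in (5). Then
$$\langle Ay_j,h-y_j\rangle=\langle Ay_j,x-y_j\rangle+\langle Ay_j,h-x\rangle>0$$
for large $j$. Hence $\langle Ah,h-y_j\rangle\ge0$, and letting $j\to\infty$ contradicts (5). □

## 3. Main Results

The following assumptions are in force in this section.

- $T:H\to H$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, the mappings $T_1,\dots,T_N:H\to H$ are nonexpansive, and $S_n$ is given by (2).
- $A$ is $L$-Lipschitzian on $H$, and pseudomonotone and sequentially weakly continuous on $C$. Moreover, $\Omega\neq\emptyset$.
- $f:H\to H$ is $\delta$-Lipschitzian, and $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, that is, $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$. The constants $\rho>0$ and $\nu\ge0$ satisfy $m:=\rho\eta-\nu\delta>0$.
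- The sequences $\{\sigma_n\}\subset[0,1]$ and $\{\alpha_n\}\subset(0,1)$ satisfy
$$\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty,\qquad\theta_n/\alpha_n\to0,\qquad\sigma_n^2/\alpha_n\to0.$$
- The sequences $\{\beta_n\}$ and $\{\gamma_n\}$ lie in a compact subinterval of $(0,1)$.

**Remark 1.** The assumptions of [5] imply these. There $\sigma_n=O(\alpha_n)$ and $\nu\delta<1-\sqrt{1-2\rho\eta+\rho^2\kappa^2}$, and the last quantity is at most $\rho\eta$ because $\kappa\ge\eta$. We read the unspecified lower bound for $\beta_n$ in [5] as positive. Remark 2 covers the case in which it is zero.

The operator $G:=\rho F-\nu f$ is Lipschitzian and $m$-strongly monotone, and $\Omega$ is closed and convex by Lemmas 1 and 2. For small $s>0$, the mapping $P_\Omega(I-sG)$ is therefore a contraction, with squared constant at most $1-2sm+s^2(\rho\kappa+\nu\delta)^2$. Its fixed point is the unique solution $x^*\in\Omega$ of the HVI

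$$\langle Gx^*,\omega-x^*\rangle\ge0\quad\forall\omega\in\Omega. \tag{6}$$

---

**Algorithm 1: MISEA I and MISEA II** ([5, Algorithms 3 and 4])

**Initial Step:** Choose $x_0,x_1\in H$, $\gamma>0$ and $l,\mu\in(0,1)$.

**Iteration Steps:** For $n\ge1$, proceed as follows.

*Step 1.* Set $u_n=x_n+\sigma_n(x_n-x_{n-1})$ and $y_n=P_C(u_n-\ell_nAu_n)$. Here $\ell_n$ is the first of the trial values $\gamma,\gamma l,\gamma l^2,\dots$ for which $\ell_n\|Au_n-Ay_n\|\le\mu\|u_n-y_n\|$.

*Step 2.* With $C_n=\{x\in H:\langle u_n-\ell_nAu_n-y_n,x-y_n\rangle\le0\}$, set
$$v_n=P_{C_n}(u_n-\ell_nAy_n),\qquad z_n=\beta_nx_n+(1-\beta_n)S_nv_n,\qquad t_n=T^nz_n.$$

*Step 3.* With $w_n=x_n$ (MISEA I) or $w_n=u_n$ (MISEA II), set
$$q_n=\gamma_nw_n+(1-\gamma_n)t_n,\qquad g_n=\rho Ft_n-\nu f(x_n),\qquad x_{n+1}=q_n-\alpha_ng_n.$$

---

We first derive the standard estimates for the extragradient step [2,3].

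**Lemma 3.** *The linesearch terminates, and $\ell_n\ge\min\{\gamma,l\mu/L\}$. For $x\in C$ and $p\in\mathrm{VI}(C,A)$,*

$$\ell_n\langle Ay_n,x-y_n\rangle\ge-2\|u_n-y_n\|\,\|x-y_n\|, \tag{7}$$

$$\|v_n-p\|^2\le\|u_n-p\|^2-(1-\mu)\big(\|u_n-y_n\|^2+\|y_n-v_n\|^2\big). \tag{8}$$

**Proof.** Every trial value not exceeding $\mu/L$ passes the test, which proves the first assertion. We drop the index $n$ from $u_n,y_n,v_n,\ell_n$. The projection inequality gives $C\subset C_n$, and for $x\in C_n$,
$$\langle u-\ell Ay-y,x-y\rangle\le\ell\langle Au-Ay,x-y\rangle\le\mu\|u-y\|\,\|x-y\|.$$
This implies (7).

Now take $x=v$. Add the projection inequality $\langle u-\ell Ay-v,p-v\rangle\le0$ and the inequality $\ell\langle Ay,p-y\rangle\le0$, which follows from pseudomonotonicity. The terms containing $Ay$ cancel, leaving
$$\langle u-y,v-y\rangle+\langle u-v,p-v\rangle\le\tfrac\mu2\big(\|u-y\|^2+\|v-y\|^2\big).$$
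Twice the left side equals $\|u-y\|^2+\|v-y\|^2+\|v-p\|^2-\|u-p\|^2$, so (8) follows. □

**Theorem 1.** *Under the assumptions of this section, let $\{x_n\}$ be generated by MISEA I or MISEA II. The following are equivalent:*

*(a) $x_n\to x^*$;*

*(b) $x_n-T_ix_n\to0$ for $i=1,\dots,N$;*

*(c) every weak cluster point of $\{x_n\}$ lies in $\bigcap_{i=1}^N\mathrm{Fix}(T_i)$.*

*If (W) holds, then all three are true.*

**Proof.** Clearly (a) implies (b), and (b) implies (c) by Lemma 1. We assume either (c) or (W) and prove (a).

Put $V(x):=\|x-x^*\|^2$, $r_n:=\|x_n-x^*\|$, and
$$d_n^2:=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-v_n\|^2+\|x_n-z_n\|^2+\|w_n-t_n\|^2+\|q_n-x_{n+1}\|^2.$$
The six segments measured here have a connected union, because $w_n\in\{x_n,u_n\}$ and $q_n\in[w_n,t_n]$. Their total length is at most $\sqrt6\,d_n$. Hence

$$\operatorname{diam}\{x_n,u_n,y_n,v_n,z_n,t_n,x_{n+1}\}\le3d_n. \tag{9}$$

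Also put $v_n^0:=v_n$, $v_n^i:=T_{i,n}v_n^{i-1}$, and
$$R_n:=\sum_{i=1}^N\delta_{i,n}(1-\delta_{i,n})\|v_n^{i-1}-T_iv_n^{i-1}\|^2.$$
Fix $c>0$ such that $4c\le(1-\mu)\beta_n(1-\beta_n)\gamma_n(1-\gamma_n)$ for all $n$.

**Step 1.** We show that the energy $E_n:=r_n^2+2cd_{n-1}^2$ satisfies, for large $n$,

$$E_{n+1}\le(1-m\alpha_n)E_n+\alpha_n(\varepsilon_n-b_n), \tag{10}$$

where $\varepsilon_n\to0$ and
$$b_n:=2\langle Gx^*,x_n-x^*\rangle+\frac m2r_n^2+\frac c{\alpha_n}\big(d_{n-1}^2+d_n^2+R_n\big).$$

Apply (4) to each convex combination in the algorithm, and expand $V(q_n)=V(x_{n+1}+\alpha_ng_n)$. This gives
$$\begin{aligned}
V(S_nv_n)&\le V(v_n)-R_n,\\
V(z_n)&\le\beta_nV(x_n)+(1-\beta_n)V(S_nv_n)-\beta_n\|x_n-z_n\|^2,\\
V(q_n)&\le\gamma_nV(w_n)+(1-\gamma_n)(1+\theta_n)^2V(z_n)-\gamma_n(1-\gamma_n)\|w_n-t_n\|^2,\\
V(x_{n+1})&=V(q_n)-\|q_n-x_{n+1}\|^2-2\alpha_n\langle g_n,x_{n+1}-x^*\rangle.
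\end{aligned}$$
Let $s_n:=\|x_n-u_n\|$, so that $V(x_n)$ and $V(u_n)$ are at most $(r_n+s_n)^2$. Chaining these four lines with (8), for $p=x^*$, yields

$$r_{n+1}^2\le(1+\theta_n)^2(r_n+s_n)^2-4c\big(d_n^2-s_n^2+R_n\big)-2\alpha_n\langle g_n,x_{n+1}-x^*\rangle. \tag{11}$$

In the rest of this step, the constants in $O(\cdot)$ depend only on the data; the iterates are not assumed bounded. By (9) and Lipschitz continuity,
$$s_n\le3\sigma_nd_{n-1},\quad \|x_{n+1}-x_n\|\le3d_n,\quad\|g_n-Gx_n\|\le3\rho\kappa d_n,\quad\|Gx_n\|=O(1+r_n).$$
Substituting these bounds in (11) gives
$$\begin{aligned}r_{n+1}^2\le{}&r_n^2-4c(d_n^2+R_n)-2\alpha_n\langle Gx_n,x_n-x^*\rangle\\&+O\big(\theta_nr_n^2+\sigma_nd_{n-1}(r_n+d_{n-1})+\alpha_nd_n(1+r_n+d_n)\big).\end{aligned}$$

Put $e_n:=\alpha_n(1+r_n^2)+d_{n-1}^2+d_n^2$. Then $d_{n-1},d_n\le\sqrt{e_n}$, and each of $1,r_n,d_{n-1},d_n$ is at most $\sqrt{e_n/\alpha_n}$. The error term is therefore at most $\varepsilon_ne_n$, where
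$$0\le\varepsilon_n=O\big(\theta_n/\alpha_n+\sigma_n/\sqrt{\alpha_n}+\sqrt{\alpha_n}\big)\to0.$$
By the strong monotonicity of $G$,
$$r_{n+1}^2\le(1-2m\alpha_n)r_n^2-2\alpha_n\langle Gx^*,x_n-x^*\rangle-4c(d_n^2+R_n)+\varepsilon_ne_n.$$
Adding $2cd_n^2$ to both sides gives (10) as soon as $\varepsilon_n\le m/2$ and $\varepsilon_n+2cm\alpha_n\le c$.

**Step 2.** We show that $\liminf_n b_n\ge0$.

Otherwise, there is $\epsilon>0$ such that $b_n\le-\epsilon$ along a subsequence. All limits in this step are taken along that subsequence. On it,
$$\frac m2r_n^2+\frac c{\alpha_n}\big(d_{n-1}^2+d_n^2+R_n\big)\le2\|Gx^*\|\,r_n.$$
Hence $r_n\le4\|Gx^*\|/m$ and $d_{n-1}^2+d_n^2+R_n=O(\alpha_n)$. Passing to a further subsequence, we may assume $x_n\rightharpoonup\bar x$. By (9), $y_n\rightharpoonup\bar x$ and $v_n\rightharpoonup\bar x$ as well. We check that $\bar x\in\Omega$.

- Since $u_n-y_n\to0$ and $\inf_n\ell_n>0$, inequality (7) and Lemma 2 give $\bar x\in\mathrm{VI}(C,A)$.

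- For $k\in\{n-1,n\}$, the bound (9) at index $k$ gives
$$\|x_n-T^kx_n\|\le\|x_n-t_k\|+(1+\theta_k)\|z_k-x_n\|\le3(2+\theta_k)d_k\to0.$$
Therefore $\|x_n-Tx_n\|\le\|x_n-T^nx_n\|+(1+\theta_1)\|T^{n-1}x_n-x_n\|\to0$, and $T\bar x=\bar x$ by Lemma 1.

- Under (c), $T_i\bar x=\bar x$ for all $i$ by assumption. Under (W), the bound $R_n=O(\alpha_n)$ gives $v_n^{i-1}-T_iv_n^{i-1}\to0$ for all $i$. Then $v_n^i-v_n^{i-1}\to0$, so every $v_n^i\rightharpoonup\bar x$, and $T_i\bar x=\bar x$ by Lemma 1.

Now (6) gives the contradiction $-\epsilon\ge\liminf b_n\ge2\langle Gx^*,\bar x-x^*\rangle\ge0$.

**Step 3.** We show that $x_n\to x^*$.

Let $\epsilon>0$. By Step 2, $\varepsilon_n-b_n\le m\epsilon$ for large $n$, and then (10) gives
$$E_{n+1}-\epsilon\le(1-m\alpha_n)(E_n-\epsilon).$$
Since $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, iteration yields $\limsup_nE_n\le\epsilon$. Thus $r_n^2\le E_n\to0$. □

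**Corollary 1** (Theorems 1 and 2 of [5], corrected). *Under the assumptions of this section, the implication "$\Rightarrow$" in (3) holds for both algorithms and all weights. If (W), (b) or (c) holds, then both sides of (3) are true. This is the case, in particular, when the weights lie in a compact subinterval of $(0,1)$.*

**Proof.** We have $\|x_n-x_{n+1}\|\le r_n+r_{n+1}$ and $\|x_n-S_nx_n\|\le2r_n$. The rest is Theorem 1. □

Condition (c) is necessary for convergence, so adding it excludes no sequence for which the convergence asserted in [5] actually occurs.

**Remark 2.** Under (W) or (c), the implication "$\Leftarrow$" in (3) remains valid if $\inf_n\beta_n=0$ is allowed, provided one keeps the hypothesis $T^nx_n-T^{n+1}x_n\to0$ of [5]. Delete the term $\|x_n-z_n\|^2$ from $d_n^2$, the point $z_n$ from (9), and the factor $\beta_n$ from the bound on $c$. Only the proof that $x_n-Tx_n\to0$ in Step 2 changes. Along the subsequence,
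$$\|z_n-x_n\|\le\|v_n-x_n\|+\|S_nx_n-x_n\|\to0.$$
Hence $x_n-T^nx_n\to0$ as before, and
$$\|x_n-Tx_n\|\le(2+\theta_1)\|x_n-T^nx_n\|+\|T^nx_n-T^{n+1}x_n\|\to0.$$

**Remark 3.** The argument simplifies that of [5] in the following ways.

(i) Both algorithms are treated together. The single inequality (10) replaces the three estimates derived there for each algorithm: boundedness, decay of the residuals, and the final recursion.

(ii) There is no preliminary proof of boundedness. In Step 2, the sign of $b_n$ supplies both boundedness and small residuals on the only subsequence where they are needed.

(iii) The steepest-descent step is controlled directly by the strong monotonicity of $G$. Yamada's contraction estimate and the lemmas on averaged and strictly pseudocontractive mappings ([5, Lemmas 6, 1 and 5]) are not used.

(iv) Lemma 2 uses one fixed test point in $C$. It avoids the perturbations $\epsilon_kAy_{m_k}/\|Ay_{m_k}\|^2$, the auxiliary indices $m_k$, and the separate case $Az=0$.

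**Remark 4.** Several ingredients are borrowed. Including the previous step in the energy is standard for inertial methods; see Alvarez and Attouch [14]. The passage from two consecutive powers of $T$ to $T$ itself goes back to Schu [15]. Step 3 is the usual proof of the recursion lemma in Xu [16]. Keeping a residual divided by $\alpha_n$ in the remainder of that recursion is also a known device in the analysis of Halpern-type methods.

## 4. Applications

We first show that (3) needs a correction, and that the limit $0$ in (W) cannot be replaced by any positive upper bound.

**Example 1.** Fix $K>0$. Let $H=C=\mathbf R$, $A=0$, $T=F=I$, $\rho=\nu=1$ and $f\equiv1+K/4$. Take
$$\sigma_n=\theta_n=0,\qquad\beta_n=\gamma_n=\frac12,\qquad\alpha_n=\frac1{n+K+2},\qquad\lambda_n:=\frac K{n+K}.$$
Consider either of the following families:

(i) $N=1$, $T_1=0$ and $\delta_{1,n}=\lambda_n$, so that the weights tend to $0$;

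(ii) $N=2$, $T_1=T_2=-I$ and $\delta_{1,n}=\delta_{2,n}=\frac12\big(1+\sqrt{1-\lambda_n}\big)$, so that the weights tend to $1$.

In both cases all standing assumptions of [5] hold, $\Omega=\{0\}$, and $S_n=(1-\lambda_n)I$. The two algorithms coincide, with $u_n=y_n=v_n=x_n$.

Start from $x_0=x_1=1$. Since $(\frac12-\alpha_n)\lambda_n=K\alpha_n/2$, the equality $x_n=1$ implies
$$x_{n+1}=\alpha_n\Big(1+\frac K4\Big)+\frac12+\Big(\frac12-\alpha_n\Big)\Big(1-\frac{\lambda_n}2\Big)=1.$$
Thus $x_n=1$ for all $n$. Consequently,
$$T^nx_n-T^{n+1}x_n=0,\qquad x_n-x_{n+1}=0,\qquad x_n-S_nx_n=\lambda_n\to0,$$
and yet $x_n\not\to x^*=0$. The quotient in (W) tends to $1/K$ in case (i) and to $4/K$ in case (ii). These limits can be made arbitrarily small.

The last example is covered by Theorem 1 but not by the assumptions of [5].

**Example 2.** Let $H=\mathbf R$, $C=[-1,3]$, $N=1$, and
$$Ax=\frac{x}{1+x^2},\qquad Tx=-x,\qquad T_1x=\sin x.$$
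The operator $A$ is $1$-Lipschitzian. It is pseudomonotone, being the identity multiplied by a positive function. Also, $\Omega=\{0\}$. Take $F=I$, $f(x)=1+x/2$, $\rho=\nu=1$, $\theta_n=0$, $\beta_n=\gamma_n=\frac12$, and
$$\alpha_n=(n+1)^{-1},\qquad\sigma_n=(n+1)^{-2/3},\qquad\delta_{1,n}=(n+1)^{-1/2}.$$
The assumptions of Section 3 and (W) hold, so both algorithms converge to $0$ from all starting points. Here $\sigma_n/\alpha_n$ is unbounded. Moreover, $|T^nx_n-T^{n+1}x_n|=2|x_n|$, so the hypothesis on the powers of $T$ in [5] would amount to assuming the conclusion.

## References

1. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* **1976**, *12*, 747–756.
2. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
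3. Thong, D.V.; Hieu, D.V. Inertial subgradient extragradient algorithms with line-search process for solving variational inequality problems and fixed point problems. *Numer. Algorithms* **2019**, *80*, 1283–1307.
4. Bnouhachem, A.; Ansari, Q.H.; Yao, J.C. An iterative algorithm for hierarchical fixed point problems for a finite family of nonexpansive mappings. *Fixed Point Theory Appl.* **2015**, *2015*, 111.
5. Ceng, L.C.; Qin, X.; Shehu, Y.; Yao, J.C. Mildly inertial subgradient extragradient method for variational inequalities involving an asymptotically nonexpansive and finitely many nonexpansive mappings. *Mathematics* **2019**, *7*, 881.
6. Ceng, L.C.; Yuan, Q. Composite inertial subgradient extragradient methods for variational inequalities and fixed point problems. *J. Inequal. Appl.* **2019**, doi:10.1186/s13660-019-2229-x.
7. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
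8. Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. *arXiv* **2012**, arXiv:1202.1628.
9. Tan, B.; Zhou, Z.; Li, S. Strong convergence of modified inertial Mann algorithms for nonexpansive mappings. *arXiv* **2020**, arXiv:2001.07346.
10. Goebel, K.; Kirk, W.A. A fixed point theorem for asymptotically nonexpansive mappings. *Proc. Amer. Math. Soc.* **1972**, *35*, 171–174.
11. Lin, P.K.; Tan, K.K.; Xu, H.K. Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings. *Nonlinear Anal.* **1995**, *24*, 929–946.
12. Cottle, R.W.; Yao, J.C. Pseudo-monotone complementarity problems in Hilbert space. *J. Optim. Theory Appl.* **1992**, *75*, 281–295.
13. Vuong, P.T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **2018**, *176*, 399–409; corrigendum, **2020**, *185*, 300–301.
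14. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
15. Schu, J. Iterative construction of fixed points of asymptotically nonexpansive mappings. *J. Math. Anal. Appl.* **1991**, *158*, 407–413.
16. Xu, H.K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **2002**, *66*, 240–256.
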